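# Geometric Convergence with Decision-Sized Memory for Distributed Coupling Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers convex optimization over time-varying directed networks, where agents with decisions $x_i\in\mathbb R^{d_i}$ share $p$ coupled inequality constraints. Among methods that store a few vectors per agent, those with polynomial dependence on the dimensions converge only sublinearly on general convex problems. We show that small memory does not force slow convergence. We develop a buffered method of centers, called B-MC, that attains exact feasibility in a number of rounds logarithmic in the inverse Slater margin and then converges geometrically, with polynomial dependence on the dimensions. It needs no smoothness, strong convexity, or knowledge of the margin. Agent $i$ stores $O(d_i)$ numbers, however many agents and constraints there are, and each message is a single number. All numbers have finite precision, and the memory is optimal up to a constant factor. The local computation is quasi-polynomial, and it becomes deterministic and polynomial with $O(d_i^2)$ stored numbers.

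## I. Introduction

In many networked systems, agents make private decisions that draw on shared resources. They must minimize a total cost under coupled constraints while communicating only with their neighbors. The agents are often small devices, and a decision that exceeds a capacity cannot be implemented. An algorithm is therefore judged by its convergence rate, its time to feasibility, and its local memory.

For general convex problems on time-varying networks, the methods in [1]–[4] converge at rate $O(1/\sqrt t)$ or slower. Rates of $O(1/t)$ are known on fixed networks [5] and under strong convexity [6]. Geometric rates are known under smoothness and strong convexity [7] or under regularity conditions [8]. Our starting point is the B-DPP algorithm of Wang, Zhu, Ou, and Lu [1]. It stores only $2d_i+p$ numbers per agent and uses a buffer to become feasible in finite time. Its buffer threshold depends on the Slater margin $\epsilon$, and its bound on the time to feasibility is polynomial in $1/\epsilon$.

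Cutting-plane and interior-point methods can reach high accuracy much faster, but their decomposed versions [9]–[11] keep collections of cuts or dense matrices. Whether such memory is necessary was asked in the oracle model in [12]. With separation oracles, nearly linear memory forces a number of queries polynomial in the inverse accuracy [13]; see [14], [15] for further lower bounds. The linear-memory method of [16] needs $(C\log(1/\gamma))^n$ queries for accuracy $\gamma$ in dimension $n$. The closest positive result is that of Liu, Nguyen, and Yang [17], who solve explicitly given linear systems and linear programs in nearly linear space and polynomial time.

We prove that, up to factors polynomial in the dimensions, small memory costs nothing in communication rounds. Our contributions are as follows.

1. B-MC converges geometrically on nonsmooth convex problems with nonlinear coupled constraints. It uses the network model of [1] and the same type of local subproblem.
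2. Agent $i$ stores $O(d_i)$ numbers and no vector of multipliers or virtual queues. This is optimal in bits.
3. The decisions are exactly feasible after a number of rounds logarithmic in $1/\epsilon$, without knowledge of $\epsilon$ or of a Slater point.
4. The analysis shows that path following does not need a barrier function. Crude and discontinuous ellipsoidal approximations of local approximate subdifferentials suffice, and they can be recomputed instead of stored.

Several tools are classical. The outer scheme is Huard's method of centers [18], and Lemma 3 imitates two properties of self-concordant barriers [19]. The weighted averaging is that of accuracy certificates [20]. Our linear solver combines the modular Lanczos method [21] with Chinese remaindering, a route to linear space discussed in [17]. We also use Lenstra's simplex exchange [22] and pairwise independent sampling [23].

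Section II states the problem, Section III develops B-MC, and Section IV gives the main results. Section V discusses an example, and Section VI concludes.

## II. Problem Formulation

A set $\mathcal V=\{1,\dots,N\}$ of $N\ge2$ agents solves

$$
\min_{x_i\in X_i}\ f(\mathbf x):=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad g(\mathbf x):=\sum_{i=1}^N g_i(x_i)\le\mathbf 0_p. \tag{1}
$$

Only agent $i$ knows $X_i\subset\mathbb R^{d_i}$, $f_i$, and $g_i=(g_{i1},\dots,g_{ip})$. Let $X=\prod_iX_i$, $n=\sum_id_i$, and $m=p+1$, and let $f^*$ be the optimal value. We write $\mathbb B$ for the Euclidean unit ball, $\Pi_C$ for projection onto $C$, and $\|v\|_H=\sqrt{v^THv}$.

**Assumption 1.** There are $M\ge1$ and $\epsilon\in(0,1]$ such that:

1. Each $X_i\subset M\mathbb B$ is compact and convex.
2. On $X_i$, the functions $f_i$ and $g_{ij}$ are convex, $M$-Lipschitz, and bounded in absolute value by $M$.
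3. Some $\hat{\mathbf x}\in X$ satisfies $g(\hat{\mathbf x})\le-\epsilon\mathbf 1_p$.

The Lipschitz condition is not imposed in [1]. It holds whenever the functions are convex on a neighborhood of $X_i$, and $M$ enters our complexity bounds only through its logarithm.

At time $t$, the agents communicate over a directed graph $\mathcal G_t$ with mixing matrix $W_t$.

**Assumption 2.** For some $B\ge1$, the union of $\mathcal G_{kB+1},\dots,\mathcal G_{(k+1)B}$ is strongly connected for every $k\ge0$. Each $W_t$ is doubly stochastic. Its entries are at least $a>0$ on the diagonal and on the links, and zero elsewhere.

**Assumption 3.** Given $V,\mu\ge0$, $\eta>0$, an index $j$, and $z\in\mathbb R^{d_i}$, a local solver returns the minimizer and the optimal value of

$$
\min_{x\in X_i}\ Vf_i(x)+\mu g_{ij}(x)+\eta\|x-z\|^2 \tag{2}
$$

to a requested number of binary places. Identical requests receive identical answers.

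Problem (2) is the subproblem of B-DPP with one nonzero multiplier. The agents know $N,n,p,B,a,M$ and need no identifiers. For a buffer parameter $\gamma\in(0,1/2]$, put

$$
\tau=\lceil BN^2/a\rceil,\qquad L=\lceil\log_2(nm\tau M/\gamma)\rceil .
$$

A *word* has $O(L)$ bits. Memory includes all intermediate results and stored random bits. As in [1], it excludes the read-only data and the interior of the local solver. An agent that ends with the stored vector $x_i$ implements the decision $\Pi_{X_i}(x_i)$, which is the solution of (2) with $V=\mu=0$ and $z=x_i$.

All implied constants are absolute. Real quantities are computed to $cL$ binary places, with constants $c$ large enough for the slack stated in each estimate.

## III. Algorithm Development

### A. A buffered penalty

Let $P=(4NM+2)/\gamma$ and define

$$
\varphi_{i0}=f_i,\qquad \varphi_{ij}=f_i+P\,(g_{ij}+\gamma/N),\quad j=1,\dots,p.
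$$

On $X_i$, these functions are $M'$-Lipschitz and bounded by $M'=3PM$. With $\kappa=\gamma/(NM'^2)$, set

$$
\psi_{ij}(z)=\min_{x\in X_i}\Big\{\varphi_{ij}(x)+\frac{\|x-z\|^2}{2\kappa}\Big\},\qquad
\Psi_j(\mathbf z)=\sum_i\psi_{ij}(z_i),\qquad \Phi=\max_{0\le j\le p}\Psi_j .
$$

Each $\psi_{ij}$ is convex and continuously differentiable. One call to (2) gives its value and gradient. Write $\Phi^*=\min\Phi$ and $S_\lambda=\{\Phi\le\lambda\}$.

We have $|2\kappa\Phi(\mathbf z)-\operatorname{dist}(\mathbf z,X)^2|\le1$ and $X\subset NM\mathbb B$. Hence the level $\ell_0=5N^2M^2/(2\kappa)$ satisfies

$$
NM\,\mathbb B\subset S_{\ell_0}\subset S_{\ell_0+1}\subset4NM\,\mathbb B. \tag{3}
$$

**Lemma 1.** If $\gamma\le\epsilon$ and $\Phi(\mathbf x)\le\Phi^*+\gamma/2$, then $\tilde{\mathbf x}=\Pi_X(\mathbf x)$ satisfies

$$
g(\tilde{\mathbf x})\le-\frac\gamma2\mathbf 1_p,\qquad f(\tilde{\mathbf x})-f^*\le\Big(1+\frac{2NM}{\epsilon}\Big)\gamma. \tag{4}
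$$

*Proof.* For $y\in X_i$, we have $\varphi_{ij}(y)\ge\varphi_{ij}(\tilde x_i)-M'\|y-x_i\|$. Thus $\psi_{ij}(x_i)\ge\varphi_{ij}(\tilde x_i)-\kappa M'^2/2$, and $\sum_i\varphi_{ij}(\tilde x_i)\le\Phi^*+\gamma$ for every $j$.

Let $\mathbf x^*$ solve (1) and put $\mathbf x^\gamma=(1-\gamma/\epsilon)\mathbf x^*+(\gamma/\epsilon)\hat{\mathbf x}$. Then $g(\mathbf x^\gamma)\le-\gamma\mathbf 1_p$, so

$$
\Phi^*\le f(\mathbf x^\gamma)\le f^*+2NM\gamma/\epsilon .
$$

The case $j=0$ gives the objective bound. For $j\ge1$, we obtain $P(\sum_ig_{ij}(\tilde x_i)+\gamma)\le2NM+1$, which gives the constraint bound. ∎

### B. A substitute for a barrier

For a convex function $\psi$ and $\Delta>0$, the $\Delta$-subdifferential is

$$
\partial_\Delta\psi(z)=\{y:\ \psi(z+v)\ge\psi(z)+\langle y,v\rangle-\Delta\ \text{ for all }v\}.
$$

A pair $(c,A)$ is a *$\rho$-rounding* of a set $C$ if $c+A\mathbb B\subset C\subset c+\rho A\mathbb B$. An agent with $O(d_i)$ words cannot store $A$, but it can reproduce the entries on demand.

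**Lemma 2.** There is $\rho=(nm)^{O(1)}$ with the following property. Let $\|z\|\le4NM$ and $2^{-O(L)}\le\Delta\le2^{O(L)}$. Without communication, agent $i$ can produce any requested entry of a $\rho$-rounding of $\partial_\Delta\psi_{ij}(z)$ whose entries are words, in either of two ways.

- **(a)** It uses $O(d_i)$ words, including a random seed, and $(nmL)^{O(\log L)}$ operations and solver calls. The same seed always gives the same pair. The failure probability is at most $(nmL)^{-c_0}$ for any prescribed constant $c_0$, and $\rho$ does not depend on $c_0$.
- **(b)** It is deterministic and uses $O(d_i^2)$ words and $(d_iL)^{O(1)}$ operations and solver calls.

*Proof.* See Appendix B. ∎

Set $\nu=15mN\rho$, $\Gamma=3\nu^2$, and $\theta=\gamma/(64\Gamma)$. Consider a point $\mathbf z$ and a level $\lambda$ with $\Phi(\mathbf z)+\theta\le\lambda\le\ell_0+1$. For each $j$, the agents compute a power of two $\Delta_j$ satisfying

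$$
\Delta_j\le\lambda-\Psi_j(\mathbf z)\le4\Delta_j .
$$

Let $(c_{ij},A_{ij})$ be a $\rho$-rounding of $\partial_{\Delta_j}\psi_{ij}(z_i)$. Stack the centers into $\mathbf c_j\in\mathbb R^n$ and the matrices into a block-diagonal matrix $A_j$. Define

$$
\mathbf h(\mathbf z,\lambda)=\sum_{j=0}^p\frac{\mathbf c_j}{\Delta_j},\qquad
H(\mathbf z,\lambda)=\sum_{j=0}^p\frac{\mathbf c_j\mathbf c_j^T+A_jA_j^T}{\Delta_j^2}. \tag{5}
$$

These need not be the gradient and Hessian of any function. We use only the next two properties.

**Lemma 3.** With $\mathbf h$ and $H$ as in (5),

$$
\|\mathbf v\|_H\le1/\nu\ \Longrightarrow\ \mathbf z+\mathbf v\in S_\lambda, \tag{6}
$$

$$
\mathbf w\in S_\lambda\ \Longrightarrow\ \|\mathbf w-\mathbf z\|_H\le\nu+2\langle\mathbf h,\mathbf z-\mathbf w\rangle. \tag{7}
$$

*Proof.* For (6), fix $i,j$, and let $C=\partial_{\Delta_j}\psi_{ij}(z_i)$ and $y_t=\nabla\psi_{ij}(z_i+tv_i)$. Then $y_t\in C$ exactly when

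$$
e_t:=\psi_{ij}(z_i)-\psi_{ij}(z_i+tv_i)+t\langle y_t,v_i\rangle\le\Delta_j .
$$

By convexity, $e_t\le t\langle y_t-y_0,v_i\rangle$. If $e_t=\Delta_j$ for some $t\in[0,1]$, then $y_t,y_0\in C$ and

$$
\Delta_j\le2\rho\|A_{ij}^Tv_i\|\le2\rho\Delta_j/\nu,
$$

which is false. Since $e_0=0$, continuity gives $y_1\in C$. Now sum the inequalities $\psi_{ij}(z_i+v_i)-\psi_{ij}(z_i)\le\langle y_1,v_i\rangle$ over $i$:

$$
\Psi_j(\mathbf z+\mathbf v)-\Psi_j(\mathbf z)\le\langle\mathbf c_j,\mathbf v\rangle+\rho\sum_i\|A_{ij}^Tv_i\|\le\frac{1+\rho N}{\nu}\Delta_j\le\Delta_j .
$$

For (7), put $\mathbf v=\mathbf w-\mathbf z$, $\alpha_j=\langle\mathbf c_j,\mathbf v\rangle/\Delta_j$, and $\beta_j=\|A_j^T\mathbf v\|/\Delta_j$. The inner inclusions of the roundings give

$$
4\Delta_j\ge\Psi_j(\mathbf w)-\Psi_j(\mathbf z)\ge(\alpha_j+\beta_j-N)\Delta_j .
$$

Hence $\beta_j\le N+4-\alpha_j$ and $|\alpha_j|\le2(N+4)-\alpha_j$. Therefore

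$$
\|\mathbf v\|_H\le\sum_j(|\alpha_j|+\beta_j)\le3m(N+4)-2\langle\mathbf h,\mathbf v\rangle,
$$

and $3m(N+4)\le\nu$. ∎

### C. Linear algebra from network sums

B-MC communicates only by summing one word per agent. It must also solve systems in $H$, whose condition number can be $2^{\Theta(L)}$.

**Lemma 4.**

- **(a)** The agents can compute the exact sum of one word per agent in $O(\tau\log\tau)$ rounds, with one-word messages and $O(1)$ words of memory.
- **(b)** Let $b\ge\log_2(2n)$. Suppose that $2^{-b}I\preceq H\preceq2^bI$, that $\|\mathbf h\|\le2^b$, and that all entries are multiples of $2^{-b}$. Then $H^{-1}\mathbf h$ can be computed within $2^{-b}$ using $O(1)$ vectors and scalars with $O(b)$-bit entries. The method is deterministic and uses $n^{O(1)}$ inner products and products with $H$. Its other operations act on scalars or entrywise and take polynomial time.

*Proof.* See Appendix A. ∎

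A product $H\mathbf v$ is accumulated one $j$ at a time. Each term needs one sum for $\Delta_j$ and one for $\langle\mathbf c_j,\mathbf v\rangle$, and is then discarded. This is why the memory does not grow with $p$.

### D. The algorithm

Let $r=1/(4\nu)$ and $T=\lceil256\nu^4\Gamma^2\rceil$. Agent $i$ holds block $i$ of every vector and a copy of every scalar.

> **Algorithm 1: B-MC**
>
> 1. Initialize $\mathbf x=\mathbf 0$ and $\ell=\ell_0$.
> 2. Compute $\sigma$ within $\theta$ of $\ell-\Phi(\mathbf x)$. If $\sigma\le10\theta$, stop with the decisions $\Pi_{X_i}(x_i)$.
> 3. Set $\ell^+=\ell-\sigma/2$ and $\mathbf z_1=\mathbf x$. Fix $H=H(\mathbf x,\ell+5\theta)$ by keeping $\mathbf x$, $\ell$, and the local seeds.
> 4. For $k=1,\dots,T$:
>    - Estimate each $\Psi_j(\mathbf z_k)$ within $\theta$.
>    - If the estimate for some $j$ exceeds $\ell^++2\theta$, *reject* $k$ and set $\mathbf h_k=2\nabla\Psi_j(\mathbf z_k)/\theta$. Otherwise *accept* $k$ and set $\mathbf h_k=\mathbf h(\mathbf z_k,\ell^++4\theta)$.
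>    - Compute $G_k$ between $\max\{1,\|\mathbf h_k\|_{H^{-1}}\}$ and twice this value.
>    - Set $\mathbf z_{k+1}=\mathbf z_k-\dfrac{r}{8G_k}H^{-1}\mathbf h_k$.
> 5. Replace $\mathbf x$ by the average of the accepted $\mathbf z_k$, with weights proportional to $1/G_k$. Replace $\ell$ by $\ell^+$ and return to step 2.

The average is kept as a running sum, and every new evaluation of (5) uses fresh seeds. All loops and word lengths are capped at the bounds proved below, so the resource bounds hold even if a random rounding fails.

## IV. Convergence Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold. B-MC stops after

$$
\tau\log\tau\cdot(nm)^{O(1)}\cdot L
$$

rounds, and each message is one word. If $\gamma\le\epsilon$, its decisions are exactly feasible and satisfy (4), under either of the following implementations.

- **(a)** Agent $i$ uses $O(d_i)$ words and $(nmL)^{O(\log L)}$ operations and solver calls, apart from averaging. The guarantee holds with probability at least $1-1/(100L)$.
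- **(b)** Agent $i$ uses $O(d_i^2)$ words and $(nmL)^{O(1)}$ such operations and calls. The algorithm is deterministic.

*Proof.* See Appendix C. ∎

Repeatedly squaring the buffer removes the need to know $\epsilon$.

**Corollary 1.** There is $T_0=\tau\log\tau\,(nm)^{O(1)}$ for which restarts of B-MC, run without knowledge of $\epsilon$, give decisions $\mathbf x_t\in X$ with

$$
g(\mathbf x_t)\le\mathbf 0_p,\qquad 0\le f(\mathbf x_t)-f^*\le\Big(1+\frac{2NM}\epsilon\Big)2^{-t/T_0}
$$

for all $t\ge T_0\log_2(nm\tau M/\epsilon)$. This holds with probability at least $0.99$ under (a), and surely under (b). At these times a word has $O(t/T_0)$ bits.

*Proof.* For each $k$ with $2^k\ge\log_2(nm\tau M)$, run B-MC with $\gamma=2^{-2^k}$. Then $2^k\le L\le2^{k+1}$. For a suitable $T_0$, this run fits between times $T_02^{k-2}$ and $T_02^{k-1}$. At time $t$, use the last run whose time slot has ended. It has $t/T_0<2^k\le2t/T_0$, so its buffer is at most $2^{-t/T_0}\le\epsilon$. The failure probabilities sum to at most $0.01$. ∎

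The memory in Theorem 1(a) cannot be reduced.

**Proposition 1.** Suppose each final decision is a function of the agent's memory and its own data. On some instances with $N=2$, $d_1=d$, and $p=2d$, any algorithm that reaches feasibility with positive probability needs $d\log_2(1/(3\epsilon))$ bits at agent 1.

*Proof.* Take zero objectives, $X_1=[0,1]^d$, and $g_1(x)=(x,-x)$. Let $g_2$ be the constant $(-y-\epsilon\mathbf 1,\ y-\epsilon\mathbf 1)$, where $y\in[0,1]^d\cap3\epsilon\mathbb Z^d$ is private to agent 2. Feasibility means $\|x_1-y\|_\infty\le\epsilon$. Each memory state of agent 1 therefore serves at most one $y$, and there are at least $(3\epsilon)^{-d}$ choices of $y$. ∎

For small $\gamma=\epsilon$, this matches the $O(d_iL)$ bits of Theorem 1(a). Table I compares B-MC with methods for the same network model. Their rates and memory are as reported in [1].

**Table I. General convex problems on time-varying directed networks**

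| Method | Objective error | Time to exact feasibility | Numbers stored |
|---|---|---|---|
| [2] | asymptotic | no guarantee | $2d_i+p$ |
| [3] | $O(1/\sqrt t)$ | no guarantee | $2d_i+2p$ |
| [4] | $O(1/\ln t)$ | no guarantee | $d_i+2p+1$ |
| B-DPP [1] | $O(1/\sqrt t)$ | $\operatorname{poly}(1/\epsilon)$ | $2d_i+p$ |
| B-MC | $O(2^{-t/T_0})$ | $O(\log(1/\epsilon))$ | $O(d_i)$ |

**Remark 1.** Theorem 1 does not contradict [13], which counts separation queries. Here the quantity bounded polynomially is the number of rounds, and between rounds each agent examines its own data thoroughly. The round bound does not rely on memory hidden in the solver. For example, if $X_i$ is a box and function values are available, grid search solves (2) in $O(d_i)$ words, at the cost of local time only.

**Remark 2.** The exponents hidden in $(nm)^{O(1)}$ are large. The theorem determines what small memory permits, and we do not claim that B-MC is faster than B-DPP at moderate accuracy.

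## V. An Example

In the 5G slicing problem of [1], each slice chooses a scalar thickness, and there is one coupled constraint for each resource at each data center. B-DPP keeps a virtual queue for every such pair. Since $d_i=1$, Theorem 1(b) gives a deterministic polynomial-time algorithm with geometric convergence in which each slice stores a constant number of words, for any number of slices, resources, and data centers. The same holds for nonsmooth convex costs and nonlinear convex resource usage. We report no simulations.

## VI. Conclusion

Coupling constrained convex problems can be solved over time-varying directed networks at a geometric rate, with exact feasibility, by agents whose memory is a constant multiple of the size of their own decisions. Two questions remain. One is whether polynomial local computation is possible with $O(d_i)$ words when $d_i$ is large. The other is how far the polynomial dependence on the dimensions can be reduced.

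## Appendix

### A. Proof of Lemma 4

*Part (a).* Under Assumption 2, every entry of $W_{t+k}\cdots W_t$ is within $(1-a/(4N^2))^{k/B-2}$ of $1/N$ [24]. After adding a common offset, split each word into digits of $\lceil\log_2\tau\rceil$ bits. Average all digit positions in parallel for $O(\tau\log\tau)$ rounds, keeping $O(\log\tau)$ bits per position.

Stochastic matrices do not expand the maximum norm, so rounding errors only add. Each agent therefore learns each average within $1/(4N)$. Multiplying by $N$ and rounding gives the exact digit sums.

*Part (b).* Multiply $H$ and $\mathbf h\ne\mathbf 0$ by $2^b$ to make them integral. The solution $\mathbf v$ is unchanged, and $\|\mathbf v\|\le2^{2b}$. Consider the Lanczos recurrence

$$
\mathbf u_1=\mathbf h,\qquad \pi_k=\mathbf u_k^TH\mathbf u_k,\qquad
\mathbf u_{k+1}=H\mathbf u_k-\frac{\|H\mathbf u_k\|^2}{\pi_k}\mathbf u_k-\frac{\pi_k}{\pi_{k-1}}\mathbf u_{k-1},
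$$

with $\mathbf u_0=\mathbf 0$ and $\pi_0=1$. Let $k^*\le n$ be the dimension of the Krylov space. Then

$$
\mathbf u_{k^*+1}=\mathbf 0,\qquad \mathbf v=\sum_{k\le k^*}\frac{\mathbf u_k^T\mathbf h}{\pi_k}\mathbf u_k .
$$

Moreover, $\pi_k=D_k/D_{k-1}$, where $D_0=1$ and $D_k$ is the Gram determinant of $\mathbf h,\dots,H^{k-1}\mathbf h$ in the $H$-inner product. For $k\le k^*$, $D_k$ is a positive integer, and $D_k\le2^{O(n^2b)}$ by Hadamard's inequality. With $D=D_{k^*}$, Cramer's rule for the Gram system shows that $D\mathbf v$ is integral.

Group consecutive primes, closing each group when its product exceeds $2^b$. Take the first $cn^3$ products, for a large constant $c$. They are squarefree and pairwise coprime, have $O(b)$ bits, and can be regenerated when needed.

Run the recurrence modulo each product $Q$ in turn. Before dividing by $\pi_k$, replace $Q$ by $Q/\gcd(Q,\pi_k)$, and stop when $Q=1$. A prime survives step $k\le k^*$ exactly when it does not divide $D_1\cdots D_k$. No prime survives step $k^*+1$. For large $c$, the product $Q^*$ of all primes surviving step $k^*$ is at least $2^{10b}D$. A first pass thus determines $k^*$. Later passes give $D=\prod_k\pi_k$ and $D\mathbf v$ modulo each surviving modulus $Q$.

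For an integer $y$, the Chinese remainder theorem gives

$$
\frac{2^ty}{Q^*}\equiv\sum_Q\frac{\big(2^ty\,(Q^*/Q)^{-1}\big)\bmod Q}{Q}\pmod 1, \tag{8}
$$

where the inverse is taken modulo $Q$. The right side can be accumulated within $2^{-20b}$, one modulus at a time, without storing $y$ or $Q^*$. We use representatives in $[-1/2,1/2)$.

Apply (8) to $y=D$ for $t=0,b,2b,\dots$, until the computed value exceeds $2^{-8b}$. No wraparound occurs up to this point, which is reached after $O(n^3)$ trials. At this $t$ we have $2^tD/Q^*\in[2^{-9b},2^{-6b}]$. The entries of $2^tD\mathbf v/Q^*$ then have magnitude at most $2^{-4b}$, so (8) computes them too. Dividing by $2^tD/Q^*$ gives $\mathbf v$ within $2^{-b}$. ∎

### B. Proof of Lemma 2

Drop the indices $i,j$, and write $d=d_i$ and $C=\partial_\Delta\psi(z)$. The width of a bounded set $S$ in direction $u$ is

$$
\omega_S(u)=\sup_{y,y'\in S}\langle u,y-y'\rangle .
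$$

#### 1) Projection onto $C$

We have $C=\{e\le\Delta\}$, where

$$
e(y)=\max_{x\in X_i}\{\langle y,x\rangle-\varphi(x)\}+\frac\kappa2\|y\|^2+\psi(z)-\langle y,z\rangle .
$$

This function is $\kappa$-strongly convex and has minimum $0$ at $\nabla\psi(z)$. It is $2^{O(L)}$-Lipschitz on balls of radius $2^{O(L)}$. Thus there are known powers of two $r_0=2^{-O(L)}$ and $R_0=2^{O(L)}$ with

$$
\nabla\psi(z)+2r_0\mathbb B\subset C\subset\tfrac12R_0\mathbb B. \tag{9}
$$

Let $\|q\|\le2^{O(L)}$. By the optimality conditions, the minimizer of $te(y)+\frac12\|y-q\|^2$ is

$$
y_t=\frac{q+t(z-x_t)}{1+t\kappa},\qquad
x_t=\arg\min_{x\in X_i}\Big\{\varphi(x)+\frac{t\,\|x-z-q/t\|^2}{2(1+t\kappa)}\Big\},
$$

and $x_t$ attains the maximum in $e(y_t)$. So (2) gives both $y_t$ and $e(y_t)$. The maps $t\mapsto y_t$ and $t\mapsto e(y_t)$ are $2^{O(L)}$-Lipschitz, and the second is nonincreasing. Also, $y_t$ is the projection of $q$ onto $\{e\le e(y_t)\}$.

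Fix a small $\zeta=2^{-O(L)}$. By convexity, changing the level $\Delta$ by $O(\zeta\Delta)$ moves the sublevel set by at most $2^{O(L)}\zeta$ in Hausdorff distance.

If the computed value of $e(y_\zeta)$ is at most $(1+\zeta)\Delta$, then $q$ is within $2^{O(L)}\zeta$ of $C$, and we return $q$. Otherwise, since $e(y_t)\le\|q-\nabla\psi(z)\|^2/(2t)$, bisection finds $t$ with $|e(y_t)-\Delta|\le\zeta\Delta$ in $O(L)$ steps. For nested closed convex sets $C_1\subset C_2$,

$$
\|\Pi_{C_1}q-\Pi_{C_2}q\|^2\le\operatorname{dist}(q,C_1)^2-\operatorname{dist}(q,C_2)^2 .
$$

Hence $y_t$ is within $2^{O(L)}\sqrt\zeta$ of $\Pi_Cq$. We can therefore evaluate $\Pi_C$ to any accuracy $2^{-O(L)}$ with $O(d)$ words and $O(L)$ solver calls.

#### 2) Simplex exchange

**Lemma 5.** Given access to the entries of a $\varrho$-rounding $(c,A)$ of $C$ with $2\le\varrho\le2^{O(L)}$, one can deterministically obtain a $128d^2$-rounding. This takes polynomially many operations and accesses, and $O(dL+d^2\log(d\varrho))$ additional bits.

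*Proof.* Let $\hat C=A^{-1}(C-c)$, so $\mathbb B\subset\hat C\subset\varrho\mathbb B$. The point $\Pi_C(tu)$ maximizes $\langle u,\cdot\rangle$ over $C$ within $R_0^2/(2t)$. Together with Lemma 4(b), applied to normal equations, this gives approximate linear maximization over $\hat C$.

For a unit vector $u$, halve an approximate maximizer and round it to a dyadic grid of mesh $\Theta(1/d)$. The result lies in $\hat C$ and has value at least $\frac12\max_{\hat C}\langle u,\cdot\rangle-\frac14$. Since $\omega_{\hat C}(u)\ge2$, the points obtained for $u$ and $-u$ differ along $u$ by at least $\omega_{\hat C}(u)/4$.

Maintain a simplex with grid vertices $v_0,\dots,v_d\in\hat C$, starting with the standard simplex. For each barycentric coordinate, compute the two points for the direction of its gradient, and estimate the coordinate at both within $1$. If an estimate exceeds $3$ in absolute value, replace the corresponding vertex by that point. The volume at least doubles, so there are $O(d\log(d\varrho))$ exchanges. Lemma 4(b) with $b=O(d\log(d\varrho))$ handles the barycentric coordinates within the stated memory.

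At termination, every barycentric coordinate varies by at most $32$ over $\hat C$. Let $E=[v_1-v_0,\dots,v_d-v_0]$, and let $t\in(\frac1{4d},\frac1{2d}]$ be a power of two. The simplex contains $v_0+tE\mathbf 1+tE\mathbb B$, and $\hat C-\hat C\subset32\sqrt d\,E\mathbb B$. Mapping back to $C$ proves the claim. ∎

Starting from the ball in (9), Lemma 5 proves part (b). The rest of this subsection proves part (a).

#### 3) Windows and frames

A *window* is a pair $(o,R)$ with $\operatorname{dist}(o,C)\le R/2$. Write $C_{o,R}=C\cap(o+R\mathbb B)$. Shrinking by a factor of $6$ toward $\Pi_C(o)$ shows that

$$
\omega_{C_{o,5R/2}}\le6\,\omega_{C_{o,R}} . \tag{10}
$$

A finite list $Y\subset C$ is a *$(\varrho,s)$-frame* of the window if

$$
\omega_{C_{o,R}}(u)\le\varrho\,\big(\omega_Y(u)+s\|u\|\big)\quad\text{for all }u .
$$

Lists are never stored. A subroutine regenerates each point when it is needed. All lists below have at most $J=O(dL)$ points. Fix a power of two $\Lambda=\Theta((nmL)^3)$ with $\Lambda\ge4d^3+160J$.

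The mean $\bar y$ of a list satisfies

$$
\bar y+J^{-1}(\operatorname{conv}Y-\operatorname{conv}Y)\subset\operatorname{conv}Y. \tag{11}
$$

Round the list points to vectors $\hat y_k$ within distance $s$, and put

$$
\Sigma=s^2I+\sum_k(\hat y_k-\hat y_1)(\hat y_k-\hat y_1)^T .
$$

Then $\omega_Y(u)+s\|u\|\le5\|u\|_\Sigma$ and $\|u\|_\Sigma\le2\sqrt J\,(\omega_Y(u)+s\|u\|)$. Let $A_Y$ be seven times the Cholesky factor of $\Sigma$, with entries rounded within $s/d$. It follows that

$$
\omega_Y(u)+s\|u\|\le\|A_Y^Tu\|\le20J\big(\omega_Y(u)+s\|u\|\big). \tag{12}
$$

Each Cholesky entry is an entry of a Schur complement divided by the square root of another such entry. Lemma 4(b) therefore computes any entry of $A_Y$ with $O(1)$ stored vectors and polynomially many passes through the list.

#### 4) Refining a frame

**Lemma 6.** Let $Y\subset o+R'\mathbb B$ be a $(\varrho,s)$-frame of $(o,R)$, where $R\le R'\le2R$, $s\le R/4$, and $1\le\varrho\le\Lambda^{10}$. Let $\alpha=\Lambda^{-O(1)}$. A seed of $O(d\log\Lambda)$ bits defines $2d$ further points of $C\cap(o+(R'+4s)\mathbb B)$. With probability at least $1-\alpha$, these points and $Y$ form a $(\Lambda\sqrt\varrho,s)$-frame. Each new point is computed with $O(1)$ stored vectors and $\Lambda^{O(1)}$ projections and passes through $Y$.

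*Proof.* Let $K=(C+s\mathbb B)\cap(o+(R'+s)\mathbb B)$ and $A=8\varrho A_Y$. By (10) and (12),

$$
\omega_K(u)\le6\,\omega_{C_{o,R}}(u)+2s\|u\|\le\|A^Tu\| .
$$

Hence $\hat K=A^{-1}(K-\hat y_1)$ and $U=\hat K-\hat K$ lie in $\mathbb B$. Since $K\supset\operatorname{conv}Y+s\mathbb B$, (11) and (12) show that $\hat K$ contains a ball of radius $\beta=1/(160J^2\varrho)$. Put $\chi=\varrho^{-1/2}$ and $\delta=\chi/d^2$.

*Face averages.* Let $w$ be uniform on $[-\delta,\delta]^d$, and define

$$
\mu_j=\mathbb E[\Pi_U(w)\mid w_j=\delta].
$$

The map $\Pi_U$ is the gradient of the even function $\phi(w)=\frac12\|w\|^2-\frac12\operatorname{dist}(w,U)^2$. For $k\ne j$, integration in $w_k$ gives

$$
2\delta(\mu_j)_k=\mathbb E[\phi\mid w_j=\delta,w_k=\delta]-\mathbb E[\phi\mid w_j=\delta,w_k=-\delta].
$$

By evenness, $(\mu_j)_k=(\mu_k)_j$.

For $v\in U$, the projection inequality applied to $v$ and $-v$ gives

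$$
|\langle v,w-\Pi_Uw\rangle|\le\langle\Pi_Uw,w-\Pi_Uw\rangle\le\|w\|^2/4 .
$$

Averaging over a face yields $|\delta v_j-\langle v,\mu_j\rangle|\le d\delta^2/4$. By the symmetry just proved, $\|v-\sum_jv_j\mu_j/\delta\|\le\chi/4$. Consequently, if $\|\tilde\mu_j-\mu_j\|\le\delta^2/2$ for all $j$, then

$$
\Big\|v-\sum_j\frac{v_j}\delta\tilde\mu_j\Big\|\le\chi,\qquad\sum_j\frac{|v_j|}\delta\le\frac{d^3}\chi\qquad\text{for all }v\in U. \tag{13}
$$

*Evaluating $\Pi_U$.* Put $\zeta=2^{-12}\delta^4$. To test a vector $\xi$, form $y=\hat y_1+A\xi$ and compute its residuals $y-\Pi_Sy$ for $S=C$ and $S=o+R'\mathbb B$. The test passes if both computed norms are at most $(1+\zeta/2)s$.

If it passes, $y$ is within $(1+\zeta)s$ of both sets. Shrinking toward their common point $\Pi_C(o)$ shows that $\xi\in\hat K+\zeta U$.

If it fails, some exact residual $u$ has norm at least $(1+\zeta/4)s$. Then $\langle u,y-y'\rangle\ge\zeta s^2/4$ for all $y'\in K$. So $A^Tu$ separates $\xi$ from $\hat K$, with enough margin to absorb rounding.

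Now fix $w\in[-\delta,\delta]^d$, and let $e^*=\operatorname{dist}(w,U)\le1$. The pairs $(\xi,\xi')\in\hat K^2$ with $\|\xi-\xi'-w\|\le e^*+2\zeta$ include a ball of radius $\zeta\beta$.

Start at $(0,0)$ and take steps of length $\zeta\beta$. If a test fails, step against the separating vector. Otherwise step against the gradient of $\|\xi-\xi'-w\|^2$, stopping if it vanishes. Unless both tests pass and $\|\xi-\xi'-w\|\le e^*+2\zeta$, the vector used separates the current pair from that ball. The squared distance to the center of the ball then drops by at least $(\zeta\beta)^2$, and by at least half as much after rounding.

The initial squared distance is at most $2$. After $\lceil4/(\zeta\beta)^2\rceil+1$ steps, the best pair that passed both tests therefore has $\|\xi-\xi'-w\|\le e^*+2\zeta$. Its difference $\xi-\xi'$ is within $2\zeta$ of some $v\in U$, and

$$
\|v-\Pi_Uw\|^2\le\|v-w\|^2-(e^*)^2\le24\zeta .
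$$

Hence $\|\xi-\xi'-\Pi_Uw\|\le7\sqrt\zeta\le\delta^2/8$.

*Sampling.* Choose a prime $q\ge16d/(\alpha\delta^4)$ of size $\Lambda^{O(1)}$. The seed is a uniform pair $\vartheta,\vartheta'\in\mathbb Z_q^d$. The vectors $\vartheta+k\vartheta'$ for $k\in\mathbb Z_q$ are pairwise independent. Scale them to a uniform grid in $[-\delta,\delta]^d$, and set coordinate $j$ to $\delta$.

Since $\Pi_U$ is nonexpansive, the average of $\Pi_U$ over these points has bias at most $2/q\le\delta^2/8$. Its mean squared deviation is at most $1/q$. By Chebyshev's inequality, with probability at least $1-\alpha$ all $d$ deviations are at most $\delta^2/4$.

Let $(\xi_j,\xi_j')$ be the average of the pairs computed on face $j$. On the event above, $\tilde\mu_j=\xi_j-\xi_j'$ satisfies (13). Let $Z$ consist of the $2d$ points $\hat y_1+A\xi_j$ and $\hat y_1+A\xi_j'$. Then

$$
\omega_{C_{o,R}}(u)\le\omega_K(u)\le\frac{d^3}\chi\,\omega_Z(u)+\chi\|A^Tu\| .
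$$

By convexity, the points of $Z$ are within $2s$ of both $C$ and $o+R'\mathbb B$. Append their projections onto $C$ to $Y$. Projection changes $\omega_Z(u)$ by at most $4s\|u\|$. By (12), the new frame constant is at most $(4d^3+160J)\sqrt\varrho\le\Lambda\sqrt\varrho$. ∎

#### 5) Squaring the resolution

Put $\varrho_0=\Lambda^4$. For every window we construct a *level-$k$ list*, which is a $(\varrho_0,\Lambda^{-2^k}R)$-frame contained in $o+2R\mathbb B$. At level $0$, the single point $\Pi_C(o)$ suffices.

For level $k+1$, put $s_1=\Lambda^{-2^k}R$ and $s_2=\Lambda^{-2^{k+1}}R$. Let $Y_1$ be the level-$k$ list of $(o,R)$, and let $\bar y$ be its mean. Compute $o'$ within $s_1/2$ of $\bar y$, and let $Y_2$ be the level-$k$ list of $(o',s_1)$.

For $y\in C_{o,R}$, (10) and the frame inequality give a decomposition

$$
y-\bar y=6\varrho_0(y'-y'')+v,\qquad y',y''\in\operatorname{conv}Y_1,\quad\|v\|\le6\varrho_0s_1 .
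$$

With $t=1/(12J\varrho_0)$, the point

$$
\bar y+tv=(1-t)\bar y+ty+\frac{y''-y'}{2J}
$$

is a convex combination of $y$ and $Y_1$. Also $\|tv\|\le s_1/2$. Thus both $\bar y$ and $\bar y+tv$ lie in $C_{o',s_1}$, and

$$
\omega_{C_{o,R}}(u)\le12\varrho_0\,\omega_{Y_1}(u)+24J\varrho_0\,\omega_{C_{o',s_1}}(u)\le36J\varrho_0^2\big(\omega_{Y_1\cup Y_2}(u)+s_2\|u\|\big).
$$

So $Y_1\cup Y_2$ is a $(\Lambda^{10},s_2)$-frame. Two applications of Lemma 6 reduce the constant to $\Lambda^6$ and then to $\Lambda^4$. The result is the level-$(k+1)$ list.

The radius containing the list grows by at most $\frac52s_1+8s_2\le3s_1$. Starting from $R$, it stays below $2R$. The list lengths satisfy $J_{k+1}=2J_k+4d$, so $J_k\le5d\,2^k$.

Apply the construction to the window $(0,R_0)$, up to the first level $\bar k$ whose resolution satisfies $s\le r_0\Lambda^{-5}$. Then $2^{\bar k}\log\Lambda=O(L)$, which justifies $J=O(dL)$. By (9), the final list has $\omega_Y(u)\ge\Lambda s\|u\|$.

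Let $c$ be within $s$ of its mean. By (11) and (12),

$$
\max_{y\in C}\langle u,y-c\rangle\ge\frac{\omega_Y(u)}J-s\|u\|\ge\frac{\omega_Y(u)+s\|u\|}{4J}\ge\Lambda^{-2}\|A_Y^Tu\| .
$$

Also $\omega_C(u)\le\Lambda^4\|A_Y^Tu\|$. Hence $(c,\Lambda^{-2}A_Y)$ is a $\Lambda^6$-rounding of $C$.

#### 6) Resources

*Seeds.* The recursion tree contains fewer than $2^{\bar k+1}$ refinements. Give each an independent seed, for a total of $O(2^{\bar k}d\log\Lambda)=O(dL)$ bits. The input of a refinement depends only on earlier seeds. A union bound with a suitable $\alpha=\Lambda^{-O(1)}$ gives the required failure probability.

*Memory.* A level-$k$ call stores $O(1)$ vectors. It represents points relative to its own center $o$ and in units of its own radius $R$. In these units, all magnitudes and inverse tolerances above are $\Lambda^{O(2^k)}$, so the call needs $O(d\,2^k\log\Lambda)$ bits. Only $O(1)$ calls per level are active at once, and the sum over levels is $O(dL)$.

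Absolute coordinates are needed only to evaluate $\Pi_C$. They are assembled from the stored offsets in one shared area of $O(d)$ words. A list point is delivered through this area, and the caller reads it to its own precision.

*Time.* A level-$(k+1)$ point requires $\Lambda^{O(1)}$ level-$k$ points. The total work is $\Lambda^{O(\bar k+1)}=(nmL)^{O(\log L)}$.

*The value of $\rho$.* If $L\le(nm)^2$, then $\rho=\Lambda^6$ is already $(nm)^{O(1)}$. Otherwise $d^2\log\Lambda=O(dL)$, and Lemma 5 improves the rounding to $\rho=128n^2$ within $O(d)$ words. ∎

### C. Proof of Theorem 1

Assume first that all roundings are valid. Call one pass through steps 2–5 a *stage*. We show that at the start of every stage, $\Phi^*\le\ell\le\ell_0$ and

$$
\mathbf x+\frac{\mathbf x-\mathbf w}\Gamma\in S_{\ell+5\theta}\qquad\text{for all }\mathbf w\in S_\ell. \tag{14}
$$

Initially this follows from (3), since $\Gamma\ge4$.

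*Progress and stopping.* Apply (14) to a minimizer of $\Phi$. Convexity gives

$$
\Phi(\mathbf x)\le\ell+5\theta-\frac{\ell-\Phi^*}{\Gamma+1},\qquad\text{and hence}\qquad\sigma\ge\frac{\ell-\Phi^*}{\Gamma+1}-6\theta .
$$

If the algorithm stops, then $\ell-\Phi^*\le16(\Gamma+1)\theta$. In that case $\Phi(\mathbf x)-\Phi^*\le32\Gamma\theta=\gamma/2$, and Lemma 1 gives (4).

Otherwise $\sigma>10\theta$, so $\sigma\ge(\ell-\Phi^*)/(2\Gamma)$ and

$$
\ell^+-\Phi^*\le\Big(1-\frac1{4\Gamma}\Big)(\ell-\Phi^*).
$$

The gap $\ell-\Phi^*$ starts at $2^{O(L)}$ and is at least $9\theta$ whenever the algorithm continues. There are therefore $O(\Gamma L)$ stages.

*Geometry of a stage.* If $\|\mathbf v\|_H\le r$, then (6) and convexity give

$$
\Phi(\mathbf x+\mathbf v)\le\tfrac34\Phi(\mathbf x)+\tfrac14(\ell+5\theta)\le\ell-\tfrac34\sigma+2\theta\le\ell^+. \tag{15}
$$

In particular, $\ell^+\ge\Phi^*$, and the index $k=1$ is accepted.

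For $\mathbf w\in S_{\ell^+}$, both points $\mathbf x\pm(\mathbf w-\mathbf x)/\Gamma$ lie in $S_{\ell+5\theta}$. Adding (7) for these two points gives

$$
\|\mathbf w-\mathbf x\|_H\le\nu\Gamma. \tag{16}
$$

*The inner loop.* Fix $\mathbf w\in S_{\ell^+}$. For $\mathbf y\in\{\mathbf w,\mathbf x\}$, the update satisfies

$$
\|\mathbf z_{k+1}-\mathbf y\|_H^2\le\|\mathbf z_k-\mathbf y\|_H^2-\frac r4\,\frac{\langle\mathbf h_k,\mathbf z_k-\mathbf y\rangle}{G_k}+2\Big(\frac r8\Big)^2,
$$

where half of the last term covers rounding. Sum over $k$ and over both choices of $\mathbf y$. By (16) and the choice of $T$,

$$
\sum_{k=1}^T\frac{\langle\mathbf h_k,\mathbf z_k-\mathbf w\rangle+\langle\mathbf h_k,\mathbf z_k-\mathbf x\rangle}{G_k}\le\frac{4\nu^2\Gamma^2}r+\frac{rT}4\le\frac{rT}2. \tag{17}
$$

If $k$ is rejected, then $\Psi_j(\mathbf z_k)>\ell^++\theta$. By convexity, $\langle\mathbf h_k,\mathbf z_k-\mathbf y\rangle\ge1$ for all $\mathbf y\in S_{\ell^+}$, even after rounding the gradient. Applying this to $\mathbf w$ and to the ball in (15) gives

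$$
\langle\mathbf h_k,\mathbf z_k-\mathbf w\rangle\ge0,\qquad\langle\mathbf h_k,\mathbf z_k-\mathbf x\rangle\ge1+r\|\mathbf h_k\|_{H^{-1}}\ge\frac{rG_k}2 .
$$

If $k$ is accepted, then $\Phi(\mathbf z_k)\le\ell^++3\theta$, so Lemma 3 applies at level $\ell^++4\theta$. By (7), $\langle\mathbf h_k,\mathbf z_k-\mathbf y\rangle\ge-\nu/2$ on the ball in (15). Thus

$$
\langle\mathbf h_k,\mathbf z_k-\mathbf x\rangle\ge r\|\mathbf h_k\|_{H^{-1}}-\frac\nu2\ge\frac{rG_k}2-\nu .
$$

Let $\lambda_k$ be the normalized weights of step 5. Substituting these bounds into (17) yields

$$
\sum_{k\text{ accepted}}\lambda_k\langle\mathbf h_k,\mathbf z_k-\mathbf w\rangle\le\nu. \tag{18}
$$

*Restoring the invariant.* Write $S=S_{\ell^++4\theta}$. For accepted $k$, put

$$
E_k=\nu\big(\nu+2\langle\mathbf h_k,\mathbf z_k-\mathbf w\rangle\big).
$$

By (7) and (6) at $\mathbf z_k$, we have $E_k>0$ and $\mathbf z_k+(\mathbf z_k-\mathbf w)/E_k\in S$. Equivalently,

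$$
\mathbf z_k-\mathbf w\in\frac{E_k}{1+E_k}\,(S-\mathbf w).
$$

By (18), $\sum_k\lambda_kE_k\le3\nu^2=\Gamma$. The function $E\mapsto E/(1+E)$ is increasing and concave, and $S-\mathbf w$ is convex and contains the origin. Hence $\bar{\mathbf z}=\sum_k\lambda_k\mathbf z_k$ satisfies

$$
\bar{\mathbf z}-\mathbf w\in\frac\Gamma{1+\Gamma}(S-\mathbf w),\qquad\text{that is,}\qquad\bar{\mathbf z}+\frac{\bar{\mathbf z}-\mathbf w}\Gamma\in S .
$$

The weights do not depend on $\mathbf w$, so this holds for every $\mathbf w\in S_{\ell^+}$. Since $\Phi$ is $2^{O(L)}$-Lipschitz near $S$, rounding $\bar{\mathbf z}$ raises the level by at most $\theta$. This proves (14) for the next stage.

*Precision.* By (3), every point at which (5) is evaluated lies in $4NM\mathbb B$. Also $\theta/4\le\Delta_j\le2^{O(L)}$, so Lemma 2 applies. The entries of $\mathbf h$ and $H$ are dyadic words. By (6) and (3), the least eigenvalue of $H$ is at least $2^{-O(L)}$. Finally, $\|\mathbf z_k-\mathbf x\|_H\le T$, so all iterates have norm $2^{O(L)}$. These bounds are uniform over the stages, and Lemma 4(b) applies with $b=O(L)$.

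*Resources.* Each inner step uses $(nm)^{O(1)}$ network sums. There are $T=(nm)^{O(1)}$ steps per stage and $(nm)^{O(1)}L$ stages. Lemma 4(a) gives the stated number of rounds.

Agent $i$ stores $O(1)$ blocks of length $d_i$, $O(1)$ scalars, two seeds, and the workspace of Lemma 2. This gives the memory and computation bounds.

There are $(nmL)^{O(1)}$ distinct local roundings. Each seed is drawn after the corresponding inputs are fixed, and recomputation creates no new failure event. A union bound, with $c_0$ large enough in Lemma 2(a), completes the proof. ∎
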